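\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W_\alpha}
\newcommand{\one}{\mathbf 1}
\newcommand{\BS}{\mathrm{BS}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\SSur}{\mathrm{SS}}
\newcommand{\seeproof}[1]{\noindent\emph{Proof.} See Appendix~\ref{#1}.\hfill$\square$\par\smallskip}

\begin{document}
\title{Prior-Free Algorithmic Recommendations\\ and Rationalizable Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a recommendation algorithm can match optimal mechanism design without knowing the market or selecting the sellers' equilibrium. Two or more multiproduct sellers with bounded, independent private costs post prices, and a buyer purchases the recommended product. For each objective between total surplus and buyer surplus and each $\varepsilon>0$, we construct one algorithm, independent of all distributions, under which every ex ante rationalizable profile of pricing rules falls short of the optimal direct mechanism by at most $\varepsilon$. The buyer gains at most $\varepsilon$ by rejecting recommendations. If the algorithm may use the value distribution and every value can exceed the bound on costs, obedience can be made strictly optimal. No algorithm with a finite price list gives the same guarantee for coarse correlated equilibria, even if it knows the market.
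\end{abstract}

\section{Introduction}

A shopping assistant is written once and then used in many markets. Its designer rarely knows how costs are distributed in any of them, and cannot tell the sellers' pricing software which equilibrium to play. In this paper, we ask how much bargaining power such an assistant can still give a buyer.

We build on \citet{IS}, in which an algorithm observes product values and posted prices and decides what to recommend. They show that it can do as well as an optimal direct mechanism, although it makes no transfers. Their result needs four things. Each seller has one product. Virtual costs are regular. The algorithm is tailored to the distributions of costs and values. Finally, sellers play the equilibrium that the designer prefers. The last two requirements are central, because the algorithm reads costs off prices by inverting the equilibrium pricing rule.

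Our first main result removes all four requirements at an arbitrarily small loss. There are at least two sellers, each with any finite number of products. Cost vectors are independent of each other and of values, and otherwise have arbitrary bounded distributions. For each $\varepsilon>0$, we construct a single algorithm that serves all such markets. If the buyer follows its recommendations, then every profile of pricing rules that survives five rounds of ex ante rationalizability comes within $\varepsilon$ of the best mechanism designed for the true market, or exceeds it. This benchmark is the optimum of a multidimensional screening problem, for which no general solution is known.

The buyer can gain at most $\varepsilon$ by rejecting recommendations. If the algorithm may depend on the distribution of her values, and every product is sometimes worth more than the upper bound on costs, we can make obedience strictly optimal.

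The main obstacle is that a seller receives her own posted price. Her best price therefore depends on her beliefs about her rivals, and incorrect pricing can be self-fulfilling. Our algorithm makes the last digits of her prices reveal both her costs and her beliefs. Because costs are independent, the beliefs tell the algorithm how she \emph{would have} priced at every other cost. If they might lead some type of hers to misprice, the algorithm withholds demand from her rivals, whichever type she actually is. A reduction that does not vary with her type rescales the rivals' demand without changing its shape. The rivals then have no reason to misprice, and one round later nothing is withheld.

In Section~\ref{sec:imp}, we draw the consequences. The guarantee holds in every Bayes--Nash and every correlated equilibrium of the game in pricing rules. It holds in the long run when sellers use fictitious play or exponential weights, in which case nobody needs to know the cost distributions. It also extends the segmentation neutrality of \citet{IS}, up to $\varepsilon$, to data that the sellers share and the algorithm cannot see.

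Our second main result marks a limit. For coarse correlated equilibria, which describe play without regret against any fixed pricing rule, algorithms are weaker than mechanisms. In some duopolies, \emph{every} algorithm with a finite price list has such an equilibrium in which the buyer's payments and forgone value exceed those under a direct mechanism by any prescribed factor.

The positive result establishes a possibility and is not a practical design. The price list is very long, and some incentives are very small. We also do not cover cartels or collusion sustained by repeated-game threats.

\medskip
\noindent\emph{Related literature.} Besides \citet{IS}, the closest work concerns designers who elicit the prior from the participants \citep{CR,ACM,Brooks}. For auctions of several items, \citet{CLL} obtain constant fractions of optimal revenue and leave the conversion of optimal Bayesian mechanisms as an open direction. They allow knowledge to be scattered among bidders and use a stronger solution concept than ours. In these papers, the designer controls payments. We approach the full multidimensional optimum while the sellers set all prices.

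Eliciting types with small dominant-strategy incentives and then eliminating strategies iteratively is the method of \citet{AM}. Their mechanisms choose outcomes and levy fines, which a recommendation algorithm cannot do. Our type-independent reduction of demand replaces their unraveling argument. We reward forecasts with the score of \citet{Brier}. Messages in the trailing digits of bids are an old device \citep{CS}.

Lemma~\ref{lem:smooth} adapts the surrogate matching of \citet{HKM} and \citet{BH}, with a rebate as in \citet{DW} and a regularizer in the spirit of \citet{DHKN}. \citet{BCD} prove related robustness to the prior. What we add to this technique is a guarantee that the buyer loses nothing on any seller type.

Finally, \citet{JRW} and \citet{YHD} study particular platform rules that steer demand in response to prices. \citet{NP}, \citet{AB}, and \citet{NZ} show that no-regret play can be collusive in given pricing games and auctions. Our negative result builds on their idea of coordinating occasionally on high prices, and applies to all finite algorithms at once.

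\section{Model}\label{sec:model}

A buyer with unit demand faces $J\ge2$ sellers. Seller $j$ offers a finite nonempty set $\mathcal L_j$ of products, and there are $L$ products in total. The value vector $v\in[0,1]^L$ has distribution $G$. Seller $j$'s cost vector $c_j\in C_j\triangleq[0,\bar c]^{\mathcal L_j}$ has distribution $F_j$, where $\bar c\in(0,1)$. Any setting with bounded values and costs takes this form after a change of units. The vectors $v,c_1,\dots,c_J$ are independent. We allow atoms and any correlation within each vector. A \emph{market} is a tuple $M=(G,F_1,\dots,F_J)$.

An \emph{algorithm} specifies the probability of recommending each product as a function of values and prices. These probabilities sum to at most one. The algorithm is \emph{finite} if each seller has a finite list of price vectors in $[0,1]^{\mathcal L_j}$, and all of her unlisted vectors are treated alike and earn her no recommendation.

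\paragraph{Timing.} The designer commits to an algorithm. Sellers observe their own costs and post prices simultaneously. The algorithm observes values and prices and recommends at most one product. The buyer sees the recommendation and the recommended seller's prices, but not $v$, and can purchase only that product. If she buys product $l\in\mathcal L_j$, she obtains $v_l$ less its price, and seller $j$ obtains the price less $c_{jl}$.

\paragraph{Seller behavior.} The \emph{pricing game} is the game among sellers when the buyer follows every recommendation. We solve this game and then verify the buyer's incentives. We make no claim about equilibria in which she rejects recommendations.

A \emph{pricing rule} maps a seller's costs to lotteries over price vectors. A \emph{conjecture} is a distribution of her rivals' prices, independent of $v$ and of her own costs. Given a conjecture and $\gamma\ge0$, a price vector is \emph{$\gamma$-optimal} for a type if it earns within $\gamma$ of her maximal expected profit.

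\begin{definition}[Rationalizable Pricing]
Fix a finite algorithm, a market, and $\gamma\ge0$. Let $R_j^0$ be the set of all rules of seller $j$. A rule belongs to $R_j^{n+1}$ if it uses only $\gamma$-optimal prices, at almost every cost, against some mixture of the price distributions generated by profiles in $\prod_{k\ne j}R_k^n$. Let $R^n\triangleq\prod_jR_j^n$.
\end{definition}

The sets $R^n$ decrease in $n$. For $\gamma=0$, this is rationalizability in the strategic form \citep{Pearce}, with correlated conjectures allowed. It is the ex ante notion: all types of a seller share one conjecture, as when a rule is programmed before costs are realized. Each $R^n$ contains the Bayes--Nash equilibria of the pricing game. These exist because types are independent and actions are effectively finite \citep{MW}.

\paragraph{Objective.} Write $\BS$, $\SSur$, and $\TS=\BS+\SSur$ for expected buyer, seller, and total surplus. For a fixed $\alpha\in[0,1]$, the designer maximizes
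\[
\W\triangleq\alpha\BS+(1-\alpha)\TS=\TS-\alpha\SSur .
\]
A \emph{direct mechanism} observes $v$, collects cost reports, and chooses allocations $q_j(v,c)\in\mathbb R_+^{\mathcal L_j}$ of total mass at most one, together with transfers. Let $\W^*(M)$ be the supremum of $\W$ over mechanisms that are Bayesian incentive compatible and interim individually rational for the sellers in $M$. It is enough to impose these constraints on sets of types of probability one. No constraint is imposed on the buyer's behalf. By the revelation principle, no equilibrium of any algorithm yields more than $\W^*(M)$.

\section{Analysis}\label{sec:analysis}

\subsection{Direct Mechanisms}

We first show that nearly optimal mechanisms can be made suitable for posted prices. We measure costs and values in the sup norm and write $|\cdot|$ for the $\ell_1$ norm. For a signed measure $\nu$, let $\|\nu\|$ be the supremum of $\int\phi\,d\nu$ over $1$-Lipschitz functions $\phi$ bounded by one. For differences of probability measures on our cubes, this is the Wasserstein distance. The set of markets is compact under
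\[
d(M,M')\triangleq\|G-G'\|+\sum_j\|F_j-F_j'\|.
\]

Given a mechanism and a report $b$ of seller $j$, let $T_j(b)$ be her expected transfer, and define
\begin{gather*}
Q_{jl}(b)\triangleq\E[q_{jl}(v,b,c_{-j})],\qquad
V_{jl}(b)\triangleq\E[v_lq_{jl}(v,b,c_{-j})],\\
u_j(c_j,b)\triangleq T_j(b)-c_j\cdot Q_j(b),\qquad
\Delta_j(b,b')\triangleq\sup_{v,c_{-j}}|q_j(v,b,c_{-j})-q_j(v,b',c_{-j})|.
\end{gather*}
We add a null report $\varnothing$, for which her allocation and transfer are zero.

\begin{lemma}[Smoothing Lemma]\label{lem:smooth}
For every $\varepsilon>0$, there are $h,\tau,\Lambda>0$ such that every market $M$ has a direct mechanism with the following properties:
\begin{enumerate}
\item each $q_j$ is $\Lambda$-Lipschitz in $(v,c)$;
\item $u_j(c_j,c_j)-u_j(c_j,b)\ge\tau\Delta_j(b,c_j)^2$ for all $j$, $c_j\in C_j$, and $b\in C_j\cup\{\varnothing\}$;
\item $0\le T_j(b)\le|V_j(b)|$ for all $j$ and $b$;
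\item its value in $M$ is at least $\W^*(M')-\varepsilon$ whenever $d(M,M')\le h$.
\end{enumerate}
\end{lemma}
\seeproof{app:smooth}

Property 2 says that a seller who nearly optimizes obtains nearly her intended allocation. Property 3 says that the buyer does not lose on any type. \citet{IS} derive this inequality from the virtual-cost allocation. No such formula is available with several products, so we obtain it by repricing the offers on which the buyer loses.

\subsection{A Prior-Free Algorithm}\label{sec:alg}

\begin{theorem}\label{thm:main}
Fix the product sets of $J\ge2$ sellers, $\bar c\in(0,1)$, $\alpha\in[0,1]$, and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] There are a finite algorithm and $\gamma>0$ such that, in the pricing game of every market $M$, every profile in $R^5$ yields
\[
\W\ge\W^*(M)-\varepsilon .
\]
At every such profile, the buyer can raise her ex ante payoff by at most $\varepsilon$ by rejecting recommendations.
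\item[(b)] Fix also a distribution $G$ with $\Pr(v_l>\bar c)>0$ for every product $l$. There are a finite algorithm and $\gamma>0$ with the same guarantee in every market whose value distribution is $G$. At every profile in $R^5$, the buyer strictly prefers to follow every recommendation, even after a deviation by the recommended seller.
\end{enumerate}
\end{theorem}
\seeproof{app:main}

In part (b), every equilibrium of the pricing game is therefore a perfect Bayesian equilibrium outcome of the game that includes the buyer. Two sellers are necessary. Against a monopolist whose product is worth one, no algorithm is nearly buyer-optimal both when her cost is surely $0$ and when it is surely $\bar c$, because in the first market she can price as in the second.

To see the difficulty, suppose that the algorithm has learned the market and the sellers' costs. A seller may still post the prices of another type and take demand that was meant for her rivals. One might respond by shutting out the rivals whenever this happens. But then they compete only against the types who price correctly, which is a selected sample. Their demand changes shape, and they may wish to misprice in turn. Our algorithm avoids this selection by responding to the \emph{conjecture} behind the mispricing, which is common to all of the seller's types.

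We now describe the algorithm. Fix the constants of Lemma~\ref{lem:smooth}. Then choose positive numbers
\[
\eta,\quad\kappa,\quad\delta,\quad e,\quad\gamma
\]
in this order, each sufficiently small given everything chosen before it.

In part (a), let $\mathcal M$ be the set of all markets, $\bar v_l=1$, and $H_l=[0,1]^L$. In part (b), let $\mathcal M$ be the set of markets with value distribution $G$, let $\bar v_l$ be the essential supremum of $v_l$, and let $H_l=\{v:v_l\ge(1-\kappa/2)\bar v_l\}$. In both cases $g\triangleq\min_lG(H_l)$ is positive and known to the designer. We require $(1-\kappa)\bar v_l\ge\bar c+\kappa$.

\paragraph{Library.} Choose $M^1,\dots,M^N\in\mathcal M$ so that every market in $\mathcal M$ is within $\delta\le h/2$ of one of them. Apply Lemma~\ref{lem:smooth} to each $M^n$, and compute the interim quantities of mechanism $n$ in market $M^n$. Let $\bar q^n_j(v,b)$ be the expectation of $q_j^n(v,b,c_{-j})$ over $c_{-j}\sim F^n_{-j}$.

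For a probability vector $\theta\in\mathbb R^N$, a superscript $\theta$ on $q,\bar q,Q,V,T$, or $u$ denotes the $\theta$-weighted average over $n$. We define $\Delta_j^\theta$ from $q_j^\theta$. Properties 1--3 hold for these averages, the second by Jensen's inequality. For $M\in\mathcal M$, let $\theta(M)$ be the probability vector proportional to $\big((2\delta-d(M,M^n))^+\big)_{n}$. This map is uniformly continuous.

\paragraph{Messages.} Let $A_j\subset C_j$ and $A_0\subset[0,1]^L$ be finite product grids that are $e/2$-dense. Let $\Theta$ be a finite $\delta$-dense set of probability vectors. A message of seller $j$ consists of:
\begin{itemize}
\item a \emph{claim}, which is either a pair $(b_j,\theta_j)\in A_j\times\Theta$ or the null claim $b_j=\varnothing$;
\item a \emph{cost report} $a_j\in A_j$;
\item a \emph{forecast} $y_j$, and a product $\ell_j\in\mathcal L_j$ on which it is rewarded.
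\end{itemize}
The forecast lists a distribution $\hat F_{j,k}$ on $A_k$ for every seller $k$, including $j$, and a subprobability measure $\hat\nu_j$ on $\prod_{k\ne j}A_k$. In part (a), it also lists a distribution $\hat G_j$ on $A_0$. In part (b), we put $\hat G_j=G$. Forecasts are taken from a finite grid, sufficiently fine given $e$ and fixed before $\gamma$.

Write $\hat\theta_j\triangleq\theta(\hat G_j,\hat F_{j,1},\dots,\hat F_{j,J})$, and let $\hat F_{j,-j}$ be the product of the $\hat F_{j,k}$ with $k\neq j$. For a null claim, put $\theta_j=\hat\theta_j$.

\paragraph{Prices.} The null claim has \emph{base prices} $p_l=(1-\kappa)\bar v_l$. A claim $(b,\theta)$ has base prices
\[
p_l=(1-2\kappa)\,\frac{T_j^\theta(b)}{|V_j^\theta(b)|}\,\frac{V_{jl}^\theta(b)}{Q_{jl}^\theta(b)},
\]
with $0/0=0$. By Property 3, the latter satisfy
\begin{equation}\label{eq:base}
p\cdot Q_j^\theta(b)=(1-2\kappa)T_j^\theta(b),\qquad
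p_lQ^\theta_{jl}(b)\le V^\theta_{jl}(b),\qquad
0\le p_l\le(1-2\kappa)\bar v_l .
\end{equation}
A seller sends a message by posting the prices
\begin{equation}\label{eq:price}
P_l=\frac{p_l+\delta(1-a_{jl}^2)/2}{1-\delta a_{jl}}+\iota_l,\qquad l\in\mathcal L_j.
\end{equation}
The numbers $\iota_l\in[0,\gamma]$ are chosen so that distinct messages have distinct price vectors. These vectors form her list. An unlisted vector is read as one fixed message when computing her rivals' recommendations.

\paragraph{Recommendations.} Let $\chi$ equal one on $[0,\delta]$ and zero on $[2\delta,\infty)$, and be linear in between. Seller $k$ \emph{passes} if
\[
\Delta_k^{\theta_k}(b_k,a_k)\le\eta\qquad\text{and}\qquad|\theta_k-\hat\theta_k|\le\eta .
\]
Her \emph{weight}, which depends on her message alone, is
\begin{equation}\label{eq:weight}
w_k\triangleq\one\{k\text{ passes}\}\;\chi\Big(\big\|\hat\nu_k-|\hat\nu_k|\,\hat F_{k,-k}\big\|\Big).
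\end{equation}
Let $w_{-j}\triangleq\prod_{k\ne j}w_k$ and $\psi_j\triangleq\chi(\max_{k\ne j}|\theta_j-\hat\theta_k|)$.

The forecast $y_j$ is compared with a target vector $Y_j$. Write $[a]$ for the point mass at $a$.
\begin{itemize}
\item For $k\ne j$, the target of $\hat F_{j,k}$ is $[a_k]$.
\item The target of $\hat F_{j,j}$ is the next seller's forecast $\hat F_{j+1,j}$, with indices modulo $J$.
\item The target of $\hat\nu_j$ is $w_{-j}[a_{-j}]$.
\item In part (a), the target of $\hat G_j$ is the point mass at a nearest point of $A_0$ to $v$.
\end{itemize}
The score is $S_j\triangleq1-\|y_j-Y_j\|_2^2/(2\dim y_j)\in[1/2,1]$. The algorithm recommends $l\in\mathcal L_j$ with probability $(1-\delta a_{jl})x_l$, where
\begin{equation}\label{eq:rec}
\begin{aligned}
x_l\triangleq{}&\psi_j\Big[(1-4J\eta)\,w_{-j}\,q^{\theta_j}_{jl}(v,b_j,a_{-j})+\eta\,\bar q^{\theta_j}_{jl}(v,b_j)\Big]\\
&+\kappa\,\one\{v\in H_l\}\big(1+\one\{l=\ell_j\}S_j\big).
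\end{aligned}
\end{equation}
We call the first line the \emph{core} and the second the \emph{floor}. A seller's cost report and forecast do not affect her own core, so small rewards suffice to elicit them.

Each of the five rounds has a separate role. After the first, cost reports are accurate. After the second, so are forecasts of the rivals' cost distributions. After the third, every seller reports the whole market accurately. After the fourth, a seller's weight is nearly the same at all of her costs. After the fifth, all weights equal one and all claims are nearly truthful.

\section{Economic Implications}\label{sec:imp}

\subsection{Equilibrium and Learning}

A \emph{correlated equilibrium} is a distribution over profiles of pricing rules, drawn independently of costs and values, such that each seller is willing to use her rule after learning it.

We also consider repeated play with fresh costs and values in each period. Given the history, sellers randomize independently. They are \emph{adaptive} if there is a sequence $\gamma_t\to0$ with the following property. In period $t$, conditional on any history, each seller posts, with probability at least $1-\gamma_t$, prices that are $\gamma_t$-optimal for her current cost against the empirical distribution of her rivals' past price profiles. Examples are fictitious play and exponential weights on cumulative expected profits at rate $t^{-1/2}$.

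\begin{corollary}[Equilibrium and Learning]\label{cor:learn}
Under the algorithms of Theorem~\ref{thm:main}, every Bayes--Nash equilibrium and every correlated equilibrium of the pricing game yields at least $\W^*(M)-\varepsilon$. If sellers are adaptive, then almost surely the limit inferior of the value of their period-$t$ rules is at least $\W^*(M)-\varepsilon$.
\end{corollary}
\seeproof{app:learn}

Adaptive sellers need not know the cost distributions or understand what their prices encode. They only need to evaluate each listed price vector against past play.

\subsection{Market Segmentation}

Suppose that all sellers observe a common signal $s$ with finitely many realizations. Conditional on $s$, the vectors $v,c_1,\dots,c_J$ are independent and form a market $M_s$. The algorithm knows neither $s$ nor its distribution. An equilibrium of the pricing game is an equilibrium in each $M_s$, so Theorem~\ref{thm:main}(a) applies signal by signal.

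\begin{corollary}[Unobserved Common Information]\label{cor:seg}
Under the algorithm of Theorem~\ref{thm:main}(a), every equilibrium of the pricing game yields at least $\E[\W^*(M_s)]-\varepsilon$.
\end{corollary}

The algorithm thus does almost as well as a mechanism designer who sees the sellers' signal. With one product per seller and regular virtual costs, \citet{IS} show that
\[
\W^*(M)=\E\Big[\max_j\big(v_j-c_j-\alpha F_j(c_j)/f_j(c_j)\big)^+\Big],
\]
where $f_j$ is the density of $F_j$. This expression is linear in $G$. If $(s,v)$ is independent of costs, then $\E[\W^*(M_s)]$ equals the optimal value without segmentation. Their neutrality result requires the algorithm to observe the segment and to be redesigned for each segmentation. When sellers share their data, one fixed algorithm attains the same value up to $\varepsilon$.

\section{Coarse Correlated Equilibria}\label{sec:cce}

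A \emph{coarse correlated equilibrium} is a distribution over profiles of pricing rules, drawn independently of costs and values, from which no seller gains ex ante by switching to a fixed rule. The same definition applies to reporting rules in a direct mechanism. When all products are surely worth one, we call $1-\BS$ the buyer's \emph{shortfall}. It is her expected payment plus the probability of no trade.

\begin{theorem}\label{thm:cce}
For every $B\ge1$, there are a number $z>0$ and a market with two single-product sellers, finitely supported i.i.d.\ costs, and values equal to one, such that:
\begin{enumerate}
\item some individually rational direct mechanism has shortfall at most $z$ in every coarse correlated equilibrium;
\item under every finite algorithm, the pricing game has a coarse correlated equilibrium with shortfall greater than $Bz$.
\end{enumerate}
\end{theorem}
\seeproof{app:cce}

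In the proof, low-cost sellers occasionally imitate high-cost sellers together, at many different cost levels. Each resulting price profile also occurs in ordinary equilibrium play, and refusing to trade there would be too costly for the buyer. Following the scheme pays at every level, whereas the gain from any fixed price is limited by equilibrium profits. Thus, how sellers learn matters for posted prices even when the algorithm is designed in full knowledge of the market.

\section{Conclusion}

With two or more independent sellers and an obedient buyer, the power of recommendations does not rest on one-dimensional costs, knowledge of the market, or favorable equilibrium selection. Up to an arbitrarily small loss, one algorithm matches the optimal mechanism in every market under every ex ante rationalizable behavior. The weaker requirement of no regret against fixed rules does not suffice.

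Three questions remain. One is how long the price list must be. Another is whether the result survives interim rationalizability, under which a seller's types may hold different conjectures. The third is what an algorithm can guarantee when sellers hold different private signals about the buyer or about one another.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Let $1/h$ be a large integer and $\beta=\sqrt h$. Choose a market $M'$ with $d(M,M')\le h$ and an incentive-compatible, individually rational mechanism $(q^\circ,T^\circ)$ for $M'$ whose value $W^\circ$ is within $h$ of the supremum of $\W^*$ over this ball. Let $\BS^\circ$ be its buyer surplus. Primed variables are drawn from $M'$.

\medskip\noindent\textbf{Step 1 (A finite menu).}
Round each coordinate of $v$ independently and without bias to an adjacent multiple of $h$, and call the result $\tilde v$. There is a coupling of $\tilde v$ and $v'\sim G'$ with $\E\|\tilde v-v'\|_\infty\le2h$. Draw $v'$ from its conditional law given $\tilde v$, defined arbitrarily at null grid points. Then $\E\|v-v'\|_\infty\le3h$, and the law of $v'$ given $v$ is $(L/h)$-Lipschitz in total variation.

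Partition each $C_j$ into at most $N_0$ cells of diameter at most $h$, where $N_0$ depends only on $h$ and $L$. Discard the $F_j'$-null cells. For a profile of cells, let
\[
\hat q(v,s_1,\dots,s_J)=\E[q^\circ(v',c')\mid v,\ c'_k\in s_k\text{ for all }k].
\]
Fix a seller $j$ and suppress her index. Let $\lambda_s=F'(s)$. Let $T_s$ and $Q_s$ be the averages of $T^\circ$ and $Q^\circ$ over cell $s$. Let $V_s$ be the expected value, measured with $v$, of her allocation under $\hat q$ at $s$, when the rivals' cells are drawn from the $\lambda_k$. Put $B_s=V_s-T_s$. Individual rationality gives $T_s\ge0$, so $B_s\le1$. Summing over sellers,
\begin{equation}\label{eq:bs}
\sum_j\lambda_j\cdot B_j\ge\BS^\circ-3h .
\end{equation}

Let $U(c)$ be the supremum of the profits of type $c$ in $(q^\circ,T^\circ)$, over the null report and the types on which the constraints are imposed. It is $1$-Lipschitz and nonnegative, and $T_s-c\cdot Q_s\le U(c)$ for all $s$. Couple $c\sim F$ and $c'\sim F'$ so that $\E\|c-c'\|_\infty\le h$, and let $\tilde s$ be the cell of $c'$. We have $T_{\tilde s}-c'\cdot Q_{\tilde s}\ge U(c')-2h$. Hence
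\begin{equation}\label{eq:xi}
\xi\triangleq U(c)-(T_{\tilde s}-c\cdot Q_{\tilde s})\ge0,\qquad\E\xi\le4h .
\end{equation}

\medskip\noindent\textbf{Step 2 (Repricing).}
Write $B_s=B_s^+-B_s^-$ for the positive and negative parts. For $\pi\ge0$, put $t_s=T_s+\beta B_s^+-B_s^--\pi_s$, so that
\begin{equation}\label{eq:margin}
V_s-t_s=(1-\beta)B_s^++\pi_s\ge0 .
\end{equation}
Define
\[
\Phi(c)=\max_{\sigma\ge0,\ |\sigma|\le1}\ \sum_s\sigma_s(t_s-c\cdot Q_s)-h\|\sigma\|_2^2 ,
\]
and let $\sigma(c)$ be the unique maximizer. It is a Euclidean projection, so it is Lipschitz in $c$ with a constant that depends only on $h$ and $N_0$.

The function $\pi\mapsto\E\Phi(c)+\lambda\cdot\pi$ is convex and has gradient $\lambda-\E\sigma(c)$. It is coercive on $\pi\ge0$ because $\Phi\ge0$. Fix a minimizer and let $\mu=\E\sigma(c)$. Then
\begin{equation}\label{eq:cs}
\mu\le\lambda,\qquad\pi_s(\lambda_s-\mu_s)=0\quad\text{for all }s .
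\end{equation}
Complete $\sigma(c)$ to the probability vector $\rho(c)=\sigma(c)+(1-|\sigma(c)|)(\lambda-\mu)/(1-|\mu|)$, replacing $(\lambda-\mu)/(1-|\mu|)$ by $\lambda$ if $|\mu|=1$. Then $\E\rho(c)=\lambda$. The new mechanism is
\[
q_j(v,c)=\sum_{s_1,\dots,s_J}\sigma_{j,s_j}(c_j)\prod_{k\ne j}\rho_{k,s_k}(c_k)\,\hat q_j(v,s_1,\dots,s_J),
\]
with transfers $T(c)=\sigma(c)\cdot t-h\|\sigma(c)\|_2^2$.

It is feasible because $\sigma\le\rho$, and it has Property 1 with $\Lambda$ independent of $M$. Its interim quantities are $Q(c)=\sum_s\sigma_s(c)Q_s$ and $|V(c)|=\sum_s\sigma_s(c)V_s$. Thus $u(c,c)=\Phi(c)\ge0$, which gives $T\ge0$, and \eqref{eq:margin} gives $T\le|V|$. This is Property 3. With $\sigma(\varnothing)=0$, strong concavity gives
\[
u(c,c)-u(c,b)\ge h\|\sigma(b)-\sigma(c)\|_2^2\ge\frac h{N_0}|\sigma(b)-\sigma(c)|^2\ge\frac h{N_0}\Delta(b,c)^2 .
\]
This is Property 2 with $\tau=h/N_0$.

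\medskip\noindent\textbf{Step 3 (Offers that benefit the buyer are still taken).}
Let $\zeta_s=(\beta B_s^+-\pi_s)^+\le\beta$. Because $t_s-c\cdot Q_s\le U(c)+\zeta_s$ and $U\ge0$,
\begin{equation}\label{eq:up}
(\Phi(c)-U(c))^+\le\sigma(c)\cdot\zeta\le\beta .
\end{equation}
We also have $(\Phi(c)-U(c))^+\ge\zeta_{\tilde s}-\xi-h$. This is trivial if $\zeta_{\tilde s}=0$. Otherwise $t_{\tilde s}=T_{\tilde s}+\zeta_{\tilde s}$, and it follows by putting all weight on $\tilde s$. Taking expectations and using \eqref{eq:xi} gives $(\lambda-\mu)\cdot\zeta\le5h$. By \eqref{eq:cs}, $\zeta_s=\beta B_s^+$ whenever $\mu_s<\lambda_s$. Therefore
\begin{equation}\label{eq:good}
(\lambda-\mu)\cdot B^+\le5h/\beta=5\beta .
\end{equation}

\medskip\noindent\textbf{Step 4 (Value).}
Putting all weight on $\tilde s$ also gives
\[
\E\Phi(c)\ge\E U(c)-5h+\lambda\cdot(\beta B^+-B^--\pi).
\]
By \eqref{eq:margin} and \eqref{eq:cs}, the buyer's surplus from this seller is at least $(1-\beta)\mu\cdot B^++\lambda\cdot\pi$. Adding the two bounds and using \eqref{eq:good}, total surplus from this seller is at least $\E U(c)+\lambda\cdot B-5h-5\beta$. Her expected profit is at most $\E U(c)+\beta$ by \eqref{eq:up}. Finally, $\E U(c)\ge\E U(c')-h$ and $W^\circ=\BS^\circ+(1-\alpha)\sum_j\E U_j(c_j')$. With \eqref{eq:bs}, the new mechanism has value at least
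\[
W^\circ-3h-6J(h+\beta).
\]
Property 4 follows for small $h$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We prove the theorem with $2\varepsilon$ in place of $\varepsilon$. The constants in $O(\cdot)$ depend only on $J,L,\tau,\Lambda$. In particular, they do not depend on the market, on $N$, or on the grids. Fix $M\in\mathcal M$ and write $\theta^*=\theta(M)$.

\medskip\noindent\textbf{Step 1 (Feasibility).}
We first show that, at every message profile,
\[
\sum_j\psi_jw_{-j}\,|q_j^{\theta_j}(v,b_j,a_{-j})|\le1+2J\eta .
\]
If some $w_k=0$, only the $k$th term can be nonzero. Otherwise, every seller passes. Then $\psi_j>0$ implies $|\theta_j-\hat\theta_1|\le\eta$: for $j=1$ because she passes, and for $j\ne1$ because $2\delta\le\eta$. For such $j$,
\[
|q_j^{\theta_j}(v,b_j,a_{-j})|\le|q_j^{\theta_j}(v,a)|+\eta\le|q_j^{\hat\theta_1}(v,a)|+2\eta ,
\]
and the bound follows from the feasibility of $q^{\hat\theta_1}$. With $2L\kappa\le\eta$, we obtain
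\[
\sum_lx_l\le(1-4J\eta)(1+2J\eta)+J\eta+\eta\le1 .
\]
Also, $0\le P_l=p_l+O(\delta)\le1$. The algorithm is therefore well defined and finite.

\medskip\noindent\textbf{Step 2 (Costs and forecasts are revealed).}
\emph{Under any conjecture, every $\gamma$-optimal price vector of type $c$ of seller $j$ is listed and satisfies}
\begin{equation}\label{eq:reveal}
\|a_j-c\|_\infty\le e,\qquad|y_j-\E Y_j|\le e .
\end{equation}

Let $X_l=\E x_l\ge\kappa g$. By \eqref{eq:price}, the profit from a message is $\sum_{l\in\mathcal L_j}X_lm_l$ plus a term in $[0,\gamma]$, where
\[
m_l=p_l-c_l+\tfrac\delta2(1+c_l^2)-\tfrac\delta2(a_{jl}-c_l)^2\ \ge\ p_l-c_l .
\]
The null claim has $m_l\ge\kappa$ and earns at least $\kappa^2g$. An unlisted vector earns zero, so it is not $\gamma$-optimal. A $\gamma$-optimal message maximizes $\sum_lX_lm_l$ up to $2\gamma$. Since $\sum_lX_l\le1$, it has $\max_lm_l\ge\kappa^2g/2$.

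The $X_l$ do not depend on $a_j$. Moving $a_{jl}$ to a grid point nearest to $c_l$ shows that
\[
(a_{jl}-c_l)^2\le e^2/4+4\gamma/(\delta\kappa g)\le e^2 .
\]

The target $Y_j$ does not depend on $j$'s message. The pair $(y_j,\ell_j)$ enters $\sum_lX_lm_l$ only through
\[
\kappa\,G(H_{\ell_j})\,m_{\ell_j}\,\E S_j .
\]
This factorization holds because $H_l$ is the whole space in part (a), and $S_j$ is independent of $v$ in part (b). Choosing the product with the largest $m_l$ makes this term at least $\kappa^3g^2/4$. The chosen coefficient $\kappa G(H_{\ell_j})m_{\ell_j}$ is therefore at least $\kappa^3g^2/8$. Now $\E S_j$ equals a constant minus $\|y_j-\E Y_j\|_2^2/(2\dim y_j)$, and $\E Y_j$ lies in the convex set that the forecast grid approximates. For a fine grid and small $\gamma$, this proves \eqref{eq:reveal}.

\medskip\noindent\textbf{Step 3 (Demand under an undistorted conjecture).}
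Call a conjecture of seller $j$ \emph{accurate} if $|\hat\theta_k-\theta^*|\le\delta^2$ almost surely for all $k\ne j$. Define its \emph{distortion} by
\[
D\triangleq\big\|\nu-|\nu|F_{-j}\big\|,\qquad\text{where }\nu\triangleq\E\big[w_{-j}[a_{-j}]\big].
\]
In this step and the next, the conjecture is accurate and $D\le3\delta$. We suppress the index $j$.

Put $\Gamma=(1-4J\eta)|\nu|+\eta\in[\eta,1]$. For a message with claim $(b,\theta)$, possibly null, put $\psi^*=\chi(|\theta-\theta^*|)$. We claim that
\begin{equation}\label{eq:core}
\E[\mathrm{core}_l]=\psi^*\Gamma Q_l^\theta(b)+O(\delta),\qquad
\E[v_l\,\mathrm{core}_l]=\psi^*\Gamma V_l^\theta(b)+O(\delta).
\end{equation}
Because $\chi$ is $(1/\delta)$-Lipschitz, accuracy gives $|\psi_j-\psi^*|\le\delta$. This settles the case $\psi^*=0$. If $\psi^*>0$, then $|\theta-\theta^*|\le2\delta$. We make five successive replacements in the expectation:
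\begin{itemize}
\item $\psi_j$ by $\psi^*$;
\item $\nu$ by $|\nu|F_{-j}$;
\item $\theta$ by $\theta^*$;
\item $M$ by $M^n$ in the term of each mechanism $n$ with $\theta_n^*>0$, for which $d(M,M^n)\le2\delta$;
\item $\theta^*$ by $\theta$.
\end{itemize}
The integrands are bounded and Lipschitz, so each replacement costs $O(\delta)$. This proves \eqref{eq:core}.

Let $\varphi_l\in[\kappa g,2\kappa]$ be the expected floor, which does not depend on the claim. By \eqref{eq:base} and \eqref{eq:core}, the profit of type $c$ from any message is
\begin{equation}\label{eq:profit}
\begin{aligned}
&\psi^*\Gamma\big[u^{\theta^*}(c,b)-2\kappa T^{\theta^*}(b)\big]+\sum_l\varphi_l(p_l-c_l)+O(\delta)\\
&\qquad=\psi^*\Gamma u^{\theta^*}(c,b)+O(\kappa).
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 4 (Claims under an undistorted conjecture).}
\emph{Every $\gamma$-optimal message of type $c$ satisfies}
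\begin{equation}\label{eq:claim}
\Delta^{\theta^*}(b,c)\le\eta/2,\qquad(1-\psi^*)\,\Delta^{\theta^*}(\varnothing,c)\le\eta/2 .
\end{equation}
\emph{If her own forecast satisfies $|\hat\theta_j-\theta^*|\le\delta^2$, she also passes.}

Write $u=u^{\theta^*}(c,b)$ and $U=u^{\theta^*}(c,c)$. Suppose that $b\ne\varnothing$, and replace the claim by the null claim, keeping the rest of the message. Every base price rises by at least $\kappa\bar v_l\ge\kappa^2$. The first line of \eqref{eq:profit} then implies
\[
\psi^*\Gamma u\ge\kappa^3g-O(\delta)>0 .
\]
Thus a nonnull claim has $u>0$ and $|\theta-\theta^*|\le2\delta$. A null claim has $u=0$. In both cases, $0\le u\le U$.

The seller could instead claim a grid point nearest to $c$ and an element of $\Theta$ within $\delta$ of $\theta^*$. This claim has $\psi^*=1$. Truthful profit is $1$-Lipschitz in cost, so its value of $u^{\theta^*}$ is at least $U-e$. By \eqref{eq:profit} and $\Gamma\ge\eta$, the chosen message has $\psi^*u\ge U-O(\kappa/\eta)$. Hence both $U-u$ and $(1-\psi^*)U$ are $O(\kappa/\eta)$. Property 2 gives
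\[
\tau\Delta^{\theta^*}(b,c)^2\le U-u,\qquad
\tau(1-\psi^*)^2\Delta^{\theta^*}(\varnothing,c)^2\le(1-\psi^*)U .
\]
This proves \eqref{eq:claim} when $\kappa$ is small relative to $\eta^3$.

If $|\hat\theta_j-\theta^*|\le\delta^2$, then $|\theta-\theta^*|\le2\delta$ for null claims as well. Therefore $|\theta-\hat\theta_j|\le3\delta\le\eta$ and $\Delta^\theta(b,a_j)\le\eta/2+4\delta+\Lambda e\le\eta$. The seller passes.

\medskip\noindent\textbf{Step 5 (Five rounds).}
All statements about a rule hold almost surely.

\emph{Round 1.} By \eqref{eq:reveal}, cost reports under a rule in $R_k^1$ are within $e$ of true costs. The distribution of $a_k$ is within $e$ of $F_k$.

\emph{Round 2.} By \eqref{eq:reveal} again, a rule in $R_j^2$ has $\|\hat F_{j,k}-F_k\|\le2e$ for $k\ne j$, and $\|\hat G_j-G\|\le2e$.

\emph{Round 3.} The target of $\hat F_{j,j}$ is now within $2e$ of $F_j$. A rule in $R_j^3$ therefore has $\|\hat F_{j,j}-F_j\|\le3e$. By the uniform continuity of $\theta(\cdot)$ and the choice of $e$, it has $|\hat\theta_j-\theta^*|\le\delta^2$.

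\emph{Round 4.} A rule in $R_j^4$ responds to a single accurate conjecture. Let $D$ be its distortion. By \eqref{eq:reveal} and Round 2, the argument of $\chi$ in \eqref{eq:weight} equals $D+O(e)$. If $D\le3\delta$, the seller passes by Step 4, so $w_j=\chi(D)+O(e/\delta)$. If $D>3\delta$, that argument exceeds $2\delta$, so $w_j=0=\chi(D)$ whether or not she passes. In both cases,
\begin{equation}\label{eq:flat}
w_j=\bar w_j+O(e/\delta),\qquad\text{where $\bar w_j\triangleq\chi(D)$ does not depend on her cost.}
\end{equation}

\emph{Round 5.} Fix rivals' rules in $\prod_{k\ne j}R_k^4$. By \eqref{eq:flat} and Round 1, they generate a measure $\nu$ within $O(e/\delta)$ of $(\prod_{k\ne j}\bar w_k)F_{-j}$. Its distortion is $O(e/\delta)$. Distortion is convex in $\nu$, so the same bound holds for every mixture of such profiles. Take $e$ small relative to $\delta^2$. Then, under any rule in $R_j^5$, the argument of $\chi$ in \eqref{eq:weight} is at most $\delta$, and Step 4 applies. Hence $w_j=1$ and \eqref{eq:claim} holds.

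\medskip\noindent\textbf{Step 6 (Value).}
Fix a profile in $R^5$. All weights equal one, cost reports are within $e$ of costs, and $\psi_j=\psi_j^*+O(\delta)$. By \eqref{eq:rec} and \eqref{eq:claim}, seller $j$'s vector of recommendation probabilities is
\[
\psi_j^*q_j^{\theta^*}(v,b_j,c_{-j})+O(\eta)=q_j^{\theta^*}(v,c)+O(\eta).
\]
The actual distribution of her rivals' prices is an accurate conjecture with distortion at most $e$. By \eqref{eq:profit}, her actual interim profit is at most $u_j^{\theta^*}(c_j,c_j)+O(\kappa)$. Therefore
\[
\W\ge\sum_n\theta_n^*\,\E\Big[\sum_j\Big(\sum_{l\in\mathcal L_j}(v_l-c_{jl})q^n_{jl}(v,c)-\alpha u_j^n(c_j,c_j)\Big)\Big]-O(\eta).
\]
The integrand is bounded and Lipschitz. For $\theta_n^*>0$, taking the expectation in $M^n$ instead of $M$ changes it by $O(\delta)$ and turns it into the value of mechanism $n$. Since $d(M,M^n)\le h$, Property 4 gives $\W\ge\W^*(M)-\varepsilon-O(\eta)$. We choose $\eta$ so that the last term is at most $\varepsilon$.

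\medskip\noindent\textbf{Step 7 (Buyer obedience).}
Let the rivals of seller $j$ use rules in $R^5$, and let $j$ post any listed vector. By \eqref{eq:core}, for every $l\in\mathcal L_j$,
\[
\E[(v_l-P_l)x_l]=\psi^*\Gamma\big(V^{\theta_j}_{jl}(b_j)-p_lQ^{\theta_j}_{jl}(b_j)\big)+\E[(v_l-p_l)\,\mathrm{floor}_l]+O(\delta).
\]
The first term is nonnegative by \eqref{eq:base}, and it is zero for a null claim. The buyer's payoff from following recommendations of $l$ at these prices is $1-\delta a_{jl}$ times the left side.

In part (a), the expression is at least $-O(\kappa)$. Averaging over prices and summing over products, her gain from any policy of rejections is $O(\kappa)\le\varepsilon$.

In part (b), $v_l-p_l\ge\kappa\bar v_l/2\ge\kappa^2/2$ on $H_l$. The expression is then at least $\kappa^3g/2-O(\delta)>0$, so she strictly prefers to purchase.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:learn}}\label{app:learn}

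In a correlated equilibrium, almost every recommended rule is a best response to the conditional distribution of the rivals' rules. By induction, it lies in $R_j^n$ for every $n$. Bayes--Nash equilibrium is a special case.

For learning, we use the induction of \citet{MR}. Identify a rule with the joint distribution of costs and actions that it induces. We show that, almost surely, the total variation distance from seller $j$'s period-$t$ rule to $R_j^n$ tends to zero. This is trivial for $n=0$.

Suppose that it holds for $n$ and all sellers. The conditional distribution of the rivals' period-$t$ prices then approaches the convex set of conjectures that defines $R_j^{n+1}$. By the strong law for bounded martingale differences, so does their empirical distribution. For large $t$, all $\gamma_t$-optimal prices against the empirical distribution are thus $\gamma$-optimal against one conjecture in this set. Changing the period-$t$ rule on an event of probability at most $\gamma_t$ gives a rule in $R_j^{n+1}$. This completes the induction.

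The objective is Lipschitz in total variation, so the case $n=5$ proves the claim.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:cce}}\label{app:cce}

Let $K=768B$, and let $n$ be a large multiple of $16$. Type $i\in\{1,\dots,n\}$ has cost $K^i$ and probability $\pi_i=K^{-i}$. Type $0$ has cost zero and the remaining probability, which exceeds $1/2$. Both products are worth $v=12BnK^{2n}$. We work in these units, in which the shortfall is $v-\BS$, and take $z=3n$. Dividing all amounts by $v$ gives the statement, with costs below $\bar c$ for large $n$.

\medskip\noindent\textbf{Step 1 (The mechanism).}
With probability $1-n/v$, buy from a seller with the lowest report, breaking ties uniformly, and pay her the other report. Otherwise, draw a seller and a price in $[0,K^n]$ uniformly, and buy from her at that price if her report is below it. Truthful reporting is individually rational and strictly dominant for every type. It is therefore played in every coarse correlated equilibrium. The shortfall is at most $\E[c_1+c_2]+n=3n$.

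\medskip\noindent\textbf{Step 2 (Equilibrium revenues).}
Fix a finite algorithm and a Bayes--Nash equilibrium of its pricing game. If its shortfall exceeds $3Bn$, we are done. Suppose that it does not.

Let $q_j(i,k)$ be the probability that $j$ sells when her type is $i$ and her rival's type is $k$. Let $Q_j(i)$ and $U_j(i)\ge0$ be her interim sale probability and profit, and put $y_j(i)=K^iQ_j(i)$.

Every type profile has probability at least $K^{-2n}$. By the choice of $v$, trade occurs with probability at least $3/4$ at each of them. Expected payments are at least $U_j(0)/2$, so $U_j(0)\le6Bn$. Since type $i-1$ can imitate type $i$, we have $U_j(i-1)\ge U_j(i)+y_j(i)/2$. Hence
\begin{equation}\label{eq:rents}
U_j(i)\ge\frac12\sum_{k>i}y_j(k),\qquad\sum_{i=1}^ny_j(i)\le12Bn=\frac{Kn}{64}.
\end{equation}

Fix $j$, and let $j'$ be her rival. For $1\le i<n$, we have $y_{j'}(i+1)\ge Kq_{j'}(i+1,i)$. By \eqref{eq:rents}, $q_{j'}(i+1,i)>1/4$ for at most $n/16$ of these indices. Call the others \emph{good}. A good index has $q_j(i,i+1)\ge1/2$, and hence $y_j(i)\ge1/(2K)$. At least $n/4$ good indices exceed $n/2$, so
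\[
U_j(i)\ge\frac n{16K}\qquad\text{for all }i\le n/2 .
\]

At most $n/64$ indices have $y_j(i)>K$. Thus at least $n/4$ good indices $i\in\{2,\dots,n/2\}$ satisfy $y_j(i-1)\le K$. Take such an $i$ and a price $p$ that type $i$ uses. By the two types' incentive constraints, equilibrium demand at $p$ is no greater than at any price used by type $i-1$. It is therefore at most $Q_j(i-1)\le K^{2-i}$. Since $p$ earns $U_j(i)$, we obtain $p\ge nK^{i-3}/16$. Seller $j$'s expected revenue $r_j(i)$ at the type profile $(i,i+1)$ is at least half of this bound. Consequently,
\begin{equation}\label{eq:rev}
\sum_{i=1}^{n-1}\pi_{i+1}\,r_j(i)\ge\frac{n^2}{128K^4}.
\end{equation}

\medskip\noindent\textbf{Step 3 (Coordination).}
A device draws each of the ordered pairs $(i,i+1)$ and $(i+1,i)$ with probability $\pi_{i+1}$, for $1\le i<n$. Otherwise, it draws $(0,0)$. A zero-cost seller plays the equilibrium strategy of the type that the pair assigns to her. Every other type plays her own equilibrium strategy.

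A seller then acts as type $k$ with probability at most $3\pi_k$, for every $k$. Demand at any fixed price of her rival is thus at most three times its equilibrium level. A deviation to a fixed rule earns at most $3\max_iU_j(i)\le18Bn$.

Under the device, positive-cost types earn nonnegative profits. Indeed, any below-cost price that they use has zero demand in equilibrium, and hence also under the device. Zero-cost types never lose. Both costs are zero with probability at least $1/4$, so by \eqref{eq:rev} each seller earns at least $n^2/(512K^4)$. For large $n$, this exceeds $18Bn$. The device is then a coarse correlated equilibrium. Its shortfall is at least the sellers' profit, which exceeds $3Bn=Bz$.\hfill$\square$

\end{document}
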